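\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\re{\mathbb R}
\def\na{\mathbb N}
\def\intC{{\rm int}(C)}

\begin{document}

\title{\Large\bf A compact operator criterion for the iterative solvability of vector quasi-equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider vector quasi-equilibrium problems posed in a separable reflexive Banach space $E$, with values in a Banach space $Y$ ordered by a closed, convex and pointed cone with nonempty interior. The known extragradient method for these problems relies on a dual solution which, in vector optimization, minimizes all criteria at once. We determine the spaces in which a weak dual solution is enough. For a normal cone, this is so exactly when every bounded linear operator from $E$ to $Y$ is compact. In that case an extragradient method with nonconvex cuts converges strongly, under the usual continuity, convexity and quasi-nonexpansiveness assumptions. Otherwise every method whose iterates are Borel functions of the data, randomized or not, fails to converge even weakly to a solution of some solvable, smooth, unconstrained convex vector optimization problem. For $E=\ell^p$ and $Y=\ell^q$ the criterion reads $q<p$. For differentiable data we also obtain the criterion for cones that are not normal.
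\end{abstract}

\medskip

{\bf AMS Classification Number:} 90C29, 90C48, 47J25, 46B28, 03E15.

\section{Introduction}\label{s1}

Throughout, $E\ne\{0\}$ is a separable reflexive real Banach space and $K$ is a nonempty, closed and convex subset of $E$. A real Banach space $Y\neq\{0\}$ is ordered by a closed, convex and pointed cone $C$ with nonempty interior. Given $f:E\times E\to Y$ and $T:K\to{\cal P}(K)$, the {\it vector quasi-equilibrium problem} VQEP$(f,T)$ asks for $x^*\in T(x^*)$ with
\begin{equation}\label{VQEP}
f(x^*,y)\notin-\intC,\qquad\forall y\in T(x^*).
\end{equation}
Its solution set is written $S(f,T)$. When $T\equiv K$ and $f(x,y)=G(y)-G(x)$ for a map $G:E\to Y$, the solutions are the weakly efficient points of $G$ on $K$.

In the scalar case, methods descending from the extragradient method of Korpelevich \cite{Kor} need no monotonicity as long as the dual (Minty) problem has a solution; see \cite{YH} for variational inequalities and \cite{VSNV} for quasi-equilibrium problems. The dual inequality $f(y,x)\le0$ has two vector versions, which lead to the sets
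\begin{align*}
DS(f,T)&=\big\{x\in T(x): f(y,x)\in-C,\ \forall y\in K\big\},\\
WDS(f,T)&=\big\{x\in T(x): f(y,x)\notin\intC,\ \forall y\in K\big\}.
\end{align*}
We call the points of the second, larger, set {\it weak dual solutions}.

Iusem and Mohebbi \cite{IM} gave extragradient methods for vector equilibrium problems with $Y=\re^m$. Mohebbi \cite{Moh} extended them to moving constraints and to an arbitrary Banach space $Y$. He proved that his iterates converge strongly to a solution if they are well defined and bounded, and that this happens if $DS(f,T)\neq\emptyset$. This hypothesis is very strong. In vector optimization a point of $DS(f,T)$ minimizes all criteria simultaneously, whereas $WDS(f,T)$ is just the solution set. For instance, if $G(x)=(x^2,(x-1)^2)$ on $\re$ and $C=\re^2_+$, the first set is empty and the second is $[0,1]$. The proximal method of Bonnel, Iusem and Svaiter \cite{BIS}, which also allows a general $Y$, uses a different additional hypothesis, namely a completeness property of a section of the image of $G$. Scalarization does not remove the difficulty, since one does not know in advance which weights give a solvable scalar problem.

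It is thus natural to ask whether some method converges as soon as a weak dual solution exists. In particular, does some method solve every convex vector optimization problem that has a solution? We show that the answer is decided by the linear operators from $E$ to $Y$. For a normal cone $C$ the results are as follows.
\begin{itemize}
\item[i)] Suppose that every bounded linear operator $E\to Y$ is compact. Then, under the assumptions of \cite{Moh} on $f$ and $T$, an extragradient method converges strongly to a solution whenever $WDS(f,T)\ne\emptyset$ (Theorem \ref{conv}). One of its subproblems is nonconvex, and we prove no rate.
\item[ii)] Suppose that some bounded linear operator $E\to Y$ is not compact. Then no method with Borel dependence on the data converges, even weakly, to a solution of every solvable smooth convex vector optimization problem on $E$. Nor can such a method be guaranteed to approach the solution set, even if a bound on the norm of a solution is known (Proposition \ref{neg}).
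\item[iii)] For these optimization problems, solvability is equivalent to boundedness of the iterates of some deterministic Borel method in case (i), and not in case (ii) (Theorem \ref{main}).
\end{itemize}
The criterion does not depend on which normal cone is used, and it is not a question of $Y$ being finite dimensional. For $E=\ell^2$ it holds with $Y=\ell^1$ and fails with $Y=\ell^2$. Item (ii) shows that the additional hypotheses of \cite{Moh} and \cite{BIS} cannot be replaced by mere solvability for general $Y$, whatever Borel method is used. For a cone that is not normal, the same statements hold for differentiable data once compactness is measured in the norm defined by the order.

Several ingredients have known sources. The accumulation of cuts follows \cite{YH}, and the cuts for $T$ come from \cite{Moh}. Complete continuity of the operators has served as a sufficient condition in existence proofs for vector variational inequalities \cite{DH}. Proposition \ref{subgrad} adapts a classical argument on convex operators \cite{Zowe,Bor}. Backtracking over nested neighbourhoods, and the contrast between choosing a point from a compact set and from a closed subset of $\na^\na$, are familiar in computable analysis \cite{BBP}. The last step of the proof of (ii) is Novikov's argument against Borel selections \cite{Kec}. What connects these ideas is that the nonconvex cuts are weakly sequentially closed when all operators are compact (Proposition \ref{wlsc}), while one noncompact operator lets us encode arbitrary closed subsets of $\na^\na$ in convex problems (Lemma \ref{baire} and Proposition \ref{real}).

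Section \ref{s2} collects the assumptions and the results that we quote. Section \ref{s3} contains the algorithm and its convergence analysis. Section \ref{s4} proves the necessity of the criterion, and Section \ref{s5} gives examples.

\section{Preliminaries}\label{s2}

We write $y\preceq y'$ for $y'-y\in C$, and $C^+\subset Y^*$ for the dual cone. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $B(x,r)$ is an open ball. Fix $e\in\intC$ and put
$$
\Delta=\{c\in C^+:\langle e,c\rangle=1\}.
$$
This set of weights is nonempty, convex and weak$^*$ compact. For $y\in Y$ let
$$
\sigma^-(y)=\min_{c\in\Delta}\langle y,c\rangle,\qquad
\sigma^+(y)=\max_{c\in\Delta}\langle y,c\rangle,\qquad
\|y\|_e=\max_{c\in\Delta}|\langle y,c\rangle|.
$$
Then $\|\cdot\|_e$ is a continuous norm on $Y$, and $\sigma^\pm$ are nondecreasing for $\preceq$ and $1$-Lipschitz for $\|\cdot\|_e$. Moreover
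$$
y\in\intC\iff\sigma^-(y)>0,\qquad y\in-\intC\iff\sigma^+(y)<0 .
$$
The cone is {\it normal} if $\{y:-e\preceq y\preceq e\}$ is bounded, that is, if $\|\cdot\|_e$ is equivalent to the norm of $Y$.

\begin{definition}
A bounded linear operator $A:E\to Y$ is {\it $C$-compact} if $A^*(\Delta)$ is norm compact in $E^*$. We say that {\it condition} (P) holds if every bounded linear operator $E\to Y$ is $C$-compact.
\end{definition}

The set $A^*(\Delta)$ is always convex and weak$^*$ compact, hence bounded and norm closed. If $A$ is $C$-compact, then
\begin{equation}\label{cc}
x^k\rightharpoonup0\ \Longrightarrow\ \|Ax^k\|_e\to0 .
\end{equation}
If $C$ is normal, the dual unit ball of $\|\cdot\|_e$ is the convex hull of $\Delta\cup(-\Delta)$, so by Schauder's theorem $A$ is $C$-compact if and only if it is compact. Thus {\it for a normal cone, {\rm (P)} says that every bounded linear operator $E\to Y$ is compact.}

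A map $G:E\to Y$ is {\it $C$-convex} if $\langle G(\cdot),c\rangle$ is convex for all $c\in\Delta$.

\begin{proposition}[\cite{BIS}]\label{scal}
Let $G:E\to Y$ be $C$-convex. A point is weakly efficient for $G$ on $K$ if and only if it minimizes $\langle G(\cdot),c\rangle$ on $K$ for some $c\in\Delta$.
\end{proposition}

We also need the following classical facts. A subset of $[0,1]$ is {\it analytic} if it is the projection of a closed subset of $[0,1]\times\na^\na$, and {\it coanalytic} if its complement is analytic.

\begin{theorem}\label{classical}
\hfill
\begin{itemize}
\item[i)] {\rm (Kadec, Asplund; \cite[Chapter II]{DGZ})} A separable reflexive space has an equivalent norm such that both this norm and its dual norm are locally uniformly convex and Fr\'echet differentiable away from $0$.
\item[ii)] {\rm (Mazur; \cite[Chapter 1]{Ph})} A continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense set.
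\item[iii)] {\rm (Bessaga, Pe\l czy\'nski; \cite[Section 2.4]{AK})} If $Y$ has no subspace isomorphic to $c_0$, and the sums $\sum_{n\le N}\pm d_n$ are bounded in $Y$ uniformly in $N$ and in the signs, then $\sum_nd_n$ converges.
\item[iv)] {\rm (Souslin, Novikov; \cite[Sections 14 and 35]{Kec})} There is an analytic subset of $[0,1]$ which is not Borel. There are disjoint coanalytic sets $P_0,P_1\subset[0,1]$ such that no Borel set contains $P_0$ and is disjoint from $P_1$.
\end{itemize}
\end{theorem}

For a convex and G\^ateaux differentiable function $g$, let
$$
D_g(x,y)=g(x)-g(y)-\langle x-y,g'(y)\rangle,\qquad
\delta_g(x,y)=g(x)+g(y)-2g\Big(\frac{x+y}2\Big).
$$
The gradient inequality at $y$, evaluated at the midpoint, gives
\begin{equation}\label{mid}
0\le\delta_g(x,y)\le D_g(x,y).
\end{equation}
The auxiliary function $g:E\to\re$ in our algorithm will satisfy:
\begin{itemize}
\item[G1:] $g$ is convex, continuous and G\^ateaux differentiable, and $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
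\item[G2:] If $\delta_g(x,x^k)\to0$, then $x^k\to x$.
\end{itemize}
For the norm of Theorem \ref{classical}(i), $g=\frac12\|\cdot\|^2$ has these properties; G2 is then the definition of local uniform convexity. The functions admitted in \cite{Moh} have them as well. Under G1--G2, $D_g(\cdot,v)$ has a unique minimizer $\Pi^g_Q(v)$ on each nonempty closed convex set $Q$. Also
\begin{equation}\label{KK}
x^k\rightharpoonup x,\quad\limsup_k g(x^k)\le g(x)\quad\Longrightarrow\quad x^k\to x ,
\end{equation}
because $\liminf_kg((x+x^k)/2)\ge g(x)$ by weak lower semicontinuity, so that $\delta_g(x,x^k)\to0$.

Our assumptions on the problem are the following. The first four are those of \cite{Moh}.
\begin{itemize}
\item[B1:] $f$ vanishes on the diagonal.
\item[B2:] $f$ is uniformly continuous on bounded subsets of $E\times E$.
\item[B3:] Each map $f(x,\cdot)$ is $C$-convex.
\item[B4:] The sets $T(x)\subset K$ are nonempty, closed and convex, and $T$ is
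\begin{itemize}
\item {\it lower semicontinuous}: if $x^k\to x$ in $K$ and $y\in T(x)$, then $d(y,T(x^k))\to0$;
\item {\it demiclosed}: if $x^k\rightharpoonup x$ in $K$ and $d(x^k,T(x^k))\to0$, then $x\in T(x)$;
\item {\it quasi $D_g$-nonexpansive}: it has a fixed point, and $D_g(p,\Pi^g_{T(v)}(v))\le D_g(p,v)$ whenever $p\in T(p)$ and $v\in K$.
\end{itemize}
\item[B5:] Either $C$ is normal, or each map $f(x,\cdot)$ is G\^ateaux differentiable.
\end{itemize}
By B2, $f$ is bounded on bounded sets. The constant map $T\equiv K$ satisfies B4.

\section{Extragradient method with weak cuts and strong convergence}\label{s3}

In this section G1--G2 and B1--B5 are in force. The method of \cite{Moh} keeps the points $x$ with $f(y^k,x)\in-C$, and may thereby discard all solutions. The {\bf Extragradient Method with Weak Cuts (EMWC)} keeps the larger, nonconvex, set where $f(y^k,x)\notin\intC$. To prevent the iterates from jumping forever between different parts of this set, it maintains a finite list of open balls. A ball is given up only when the cuts force this.

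\bigskip

\noindent{\bf 1. Initialization}: Take $\theta\in(0,1)$ and positive numbers $\varepsilon_k$ decreasing to $0$. Start with an empty list of balls.

\medskip

\noindent{\bf 2. Iterative step} ($k\ge0$): We are given functions $p_j:E\to\re$ for $j<k$, and a list $(U_1,\dots,U_n)$. Let
\begin{equation}\label{Kk}
K_k=\{x\in K: p_j(x)<\varepsilon_k\ \text{ for all } j<k\}.
\end{equation}
If $K_k=\emptyset$, stop. Otherwise let $i_k$ be the largest $i\in\{0,\dots,n\}$ for which $K_k\cap U_1\cap\dots\cap U_i$ is nonempty, and call this intersection $Q_k$. Choose
\begin{equation}\label{vk}
v^k\in Q_k\quad\text{with}\quad g(v^k)<\inf_{Q_k}g+\varepsilon_k ,
\end{equation}
and replace the list by $\big(U_1,\dots,U_{i_k},B(v^k,2^{-i_k})\big)$. Put $x^k=\Pi^g_{T(v^k)}(v^k)$, and choose $z^k\in T(v^k)$ with
\begin{equation}\label{zk}
\sigma^+(f(v^k,z^k))+\|z^k-v^k\|^2<\inf_{y\in T(v^k)}\Big\{\sigma^+(f(v^k,y))+\|y-v^k\|^2\Big\}+\varepsilon_k .
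\end{equation}
Perform the finite linesearch
\begin{equation}\label{yk}
y^k\in{\rm argmax}\Big\{\sigma^-(f(y,v^k)):\ y=v^k+\theta^\ell(z^k-v^k),\ 1\le\ell\le k+1\Big\},
\end{equation}
and define the new cut
\begin{equation}\label{pk}
p_k(x)=\max\Big\{\sigma^-(f(y^k,x)),\ D_g(x,x^k)-D_g(x,v^k)\Big\}.
\end{equation}

\bigskip

The infima in \eqref{vk} and \eqref{zk} are finite, because both objective functions are convex, continuous and coercive. So every step can be carried out. Note that $y^k\in K$, that $p_k$ is continuous, and that the second term in \eqref{pk} is affine in $x$.

\begin{theorem}\label{conv}
Assume {\rm (P)}, G1--G2 and B1--B5. For every run of Algorithm EMWC, one of the following occurs:
\begin{itemize}
\item[i)] $\{v^k\}$ converges strongly to a point of $S(f,T)$;
\item[ii)] the algorithm stops, or $\|v^k\|\to\infty$.
\end{itemize}
If $WDS(f,T)\ne\emptyset$, then {\rm (i)} occurs.
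\end{theorem}

The proof comes after four auxiliary results. Condition (P) enters through the first two. A {\it subgradient} of $G:E\to Y$ at $x$ is a bounded linear operator $A:E\to Y$ with $Ah\preceq G(x+h)-G(x)$ for all $h\in E$.

\begin{proposition}\label{subgrad}
Assume that {\rm (P)} holds, $C$ is normal and $E$ is infinite dimensional. Then every continuous $C$-convex map $G:E\to Y$ has a subgradient at each point of a dense subset of $E$.
\end{proposition}

\begin{proof}
The space $E^*$ contains a weakly null sequence of unit vectors $u_n$. The operator $x\mapsto(\langle x,u_n\rangle)_n$ from $E$ to $c_0$ is not compact, since its adjoint maps the unit vectors of $\ell^1$ to the $u_n$. By (P), $Y$ therefore has no subspace isomorphic to $c_0$.

Fix $x,h\in E$ and put $r(t)=(G(x+th)-G(x))/t$. Let $t_n\downarrow0$. By $C$-convexity the vectors $d_n=r(t_n)-r(t_{n+1})$ lie in $C$, and $r(t)\succeq G(x)-G(x-h)$ for $t>0$. Hence, for every $c\in\Delta$,
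$$
\sum_n|\langle d_n,c\rangle|\le\|r(t_1)-G(x)+G(x-h)\|_e .
$$
By normality and Theorem \ref{classical}(iii), $\{r(t_n)\}$ converges. As $\{t_n\}$ was arbitrary, the limit $G'(x;h)=\lim_{t\downarrow0}r(t)$ exists in norm. It is positively homogeneous in $h$, and
\begin{equation}\label{sublin}
G'(x;h)\preceq G(x+h)-G(x),\qquad G'(x;h)+G'(x;h')-G'(x;h+h')\in C .
\end{equation}

All these vectors lie in the closed linear span $Y_0$ of $G(E)$, which is separable. Take a dense sequence $\{y_j\}_{j\ge1}$ in $Y_0$ and $c_j\in\Delta$ with $|\langle y_j,c_j\rangle|=\|y_j\|_e$. The $c_j$ separate the points of $Y_0$, so $\bar c=\sum_j2^{-j}c_j\in\Delta$ vanishes at no nonzero point of $C\cap Y_0$.

By Theorem \ref{classical}(ii), $\langle G'(x;\cdot),\bar c\rangle$ is linear for all $x$ in a dense set. For such $x$, the functional $\bar c$ vanishes at the last vector in \eqref{sublin}, which must then be zero. Thus $A=G'(x;\cdot)$ is additive, and hence linear. The first inequality in \eqref{sublin}, applied to $\pm h$, gives $\|Ah\|_e\le\max_\pm\|G(x\pm h)-G(x)\|_e$. So $A$ is continuous, and it is a subgradient at $x$.
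\end{proof}

\begin{proposition}\label{wlsc}
Assume {\rm (P)}. Let $G:E\to Y$ be $C$-convex and uniformly continuous on bounded sets, and suppose that $C$ is normal or $G$ is G\^ateaux differentiable. Then $\sigma^-\circ G$ is weakly sequentially lower semicontinuous.
\end{proposition}

\begin{proof}
If $E$ is finite dimensional, this follows from continuity. Otherwise $G$ has subgradients on a dense set, either by Proposition \ref{subgrad} or because the G\^ateaux derivative of a $C$-convex map is a subgradient.

Let $x^k\rightharpoonup x$ and $\eta>0$. By uniform continuity we can choose $x'$, at which $G$ has a subgradient $A$, so close to $x$ that $\|G(w+x'-x)-G(w)\|_e\le\eta$ for $w=x$ and for all $w=x^k$. Then
\begin{align*}
\sigma^-(G(x^k))&\ge\sigma^-\big(G(x'+x^k-x)\big)-\eta\\
&\ge\sigma^-\big(G(x')+A(x^k-x)\big)-\eta
\ \ge\ \sigma^-(G(x))-\|A(x^k-x)\|_e-2\eta .
\end{align*}
By (P) and \eqref{cc}, $\liminf_k\sigma^-(G(x^k))\ge\sigma^-(G(x))-2\eta$. Now let $\eta\to0$.
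\end{proof}

For a run that does not stop, put
$$
K_\infty=\{x\in K:p_j(x)\le0\ \text{ for all }j\}.
$$

\begin{lemma}\label{balls}
Assume {\rm (P)}, and suppose that the algorithm does not stop. Let $i\ge0$ be such that $i_k\ge i$ for all large $k$. Then there is no bounded subsequence $\{v^{k_n}\}$ with $i_{k_n}=i$ for all $n$.
\end{lemma}

\begin{proof}
From some iteration on, the first $i$ balls of the list do not change. Let $V$ be their intersection with $K$. This set is convex, and $Q_k=K_k\cap V$ for all large $k$ with $i_k=i$.

Suppose that such a subsequence exists. We may assume that $v^{k_n}\rightharpoonup v$, and then $v\in\overline V\subset K$. Each $p_j$ is weakly sequentially lower semicontinuous by Proposition \ref{wlsc}, and $p_j(v^k)<\varepsilon_k$ for $k>j$. Hence $v\in K_\infty$. Every $K_k$ is therefore a neighbourhood of $v$ relative to $K$, so that
\begin{equation}\label{closure}
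v\in\overline{K_k\cap V}\qquad\text{for every }k .
\end{equation}
By \eqref{closure}, \eqref{vk} and the continuity of $g$, we have $g(v^{k_n})<g(v)+\varepsilon_{k_n}$ for large $n$. Thus $v^{k_n}\to v$ by \eqref{KK}.

Choose a large $n$ such that $v\in U:=B(v^{k_n},2^{-i})$. At iteration $k_n$ the ball $U$ is placed in position $i+1$. By \eqref{closure}, $K_k\cap V\cap U\ne\emptyset$ for every $k$. So $U$ is never removed, and $i_k\ge i+1$ for all $k>k_n$. This contradicts $i_{k_{n+1}}=i$.
\end{proof}

\begin{proposition}\label{limit}
If the algorithm does not stop and $v^k\to\bar x$, then $\bar x\in S(f,T)$.
\end{proposition}

\begin{proof}
The continuity of the $p_j$ gives $\bar x\in K_\infty$. By \eqref{mid} and \eqref{pk},
$$
\delta_g(\bar x,x^k)\le D_g(\bar x,x^k)\le D_g(\bar x,v^k).
$$
The right side tends to $0$, because $g$ is continuous and $g'$ is locally bounded. By G2, $x^k\to\bar x$. Since $x^k\in T(v^k)$, demiclosedness gives $\bar x\in T(\bar x)$.

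Suppose that $\sigma^+(f(\bar x,y))<0$ for some $y\in T(\bar x)$. The function $\sigma^+(f(\bar x,\cdot))$ is convex and vanishes at $\bar x$. Replacing $y$ by $\bar x+t(y-\bar x)$ with $t>0$ small, we may assume that $\sigma^+(f(\bar x,y))+\|y-\bar x\|^2<-2\eta$ for some $\eta>0$. By the lower semicontinuity of $T$, B2 and \eqref{zk},
\begin{equation}\label{descent}
\sigma^+(f(v^k,z^k))+\|z^k-v^k\|^2\le-2\eta\qquad\text{for all large }k .
\end{equation}
Choose $M$ with $\sigma^+(f(v^k,w))\le M$ whenever $\|w-v^k\|\le1$ and $k\ge0$. Convexity and B1 give $\sigma^+(f(v^k,w))\ge-M\|w-v^k\|$ for all $w$. Hence \eqref{descent} yields $\|z^k-v^k\|\le M$ for large $k$, and $\{z^k\}$ and $\{y^k\}$ are bounded.

By B2 and \eqref{descent} there is $\alpha=\theta^\ell$, with $\ell\ge1$ fixed, such that $w^k=v^k+\alpha(z^k-v^k)$ satisfies $\sigma^+(f(w^k,z^k))\le-\eta$ for all large $k$. For $c\in\Delta$, B1 and B3 give
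$$
0=\langle f(w^k,w^k),c\rangle\le-\alpha\eta+(1-\alpha)\langle f(w^k,v^k),c\rangle .
$$
Therefore, by \eqref{yk},
$$
\sigma^-(f(y^k,v^k))\ge\sigma^-(f(w^k,v^k))\ge\alpha\eta\qquad\text{for all large }k .
$$
On the other hand, $\sigma^-(f(y^k,\bar x))\le0$ because $\bar x\in K_\infty$. As $\{y^k\}$ is bounded and $v^k\to\bar x$, this contradicts B2.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{conv}]
If $x^*\in WDS(f,T)$, then $p_j(x^*)\le0$ for every cut, by the definition of $WDS(f,T)$ and B4. So $x^*\in K_k$ for all $k$, the algorithm does not stop, and
\begin{equation}\label{bound}
g(v^k)<g(x^*)+\varepsilon_0\qquad\text{whenever } i_k=0 .
\end{equation}

Now consider any run that does not stop. Suppose first that $i_k=0$ infinitely often. By Lemma \ref{balls} with $i=0$, the corresponding iterates tend to infinity in norm. Any other iterate lies in the current ball $U_1$, which has radius $1$ and is centered at the latest of those iterates. Hence $\|v^k\|\to\infty$. By \eqref{bound} and G1, this case is impossible when $WDS(f,T)\neq\emptyset$.

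In the remaining case $i_k\ge1$ for all large $k$. Then $U_1$ is eventually constant, so $\{v^k\}$ is bounded. Lemma \ref{balls} and induction on $i$ show that $i_k\to\infty$. Thus, for each $i\ge1$, the ball $U_i$ is eventually constant and contains a tail of $\{v^k\}$. Its radius is $2^{1-i}$, so $\{v^k\}$ is a Cauchy sequence. Its limit lies in $S(f,T)$ by Proposition \ref{limit}.
\end{proof}

Call $f$ {\it pseudomonotone} if $f(x,y)\notin-\intC$ implies $f(y,x)\notin\intC$ for $x,y\in K$. This holds if $f(x,y)+f(y,x)\in-C$ for all $x,y\in K$, and in particular in vector optimization.

\begin{corollary}\label{mono}
Under the assumptions of Theorem \ref{conv}, let $T\equiv K$ and let $f$ be pseudomonotone. Then Algorithm EMWC converges strongly to a solution whenever a solution exists. If there is none, it stops or $\|v^k\|\to\infty$.
\end{corollary}

\begin{proof}
Here $S(f,T)\subset WDS(f,T)$.
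\end{proof}

\begin{remark}
Subproblem \eqref{zk} is convex, but \eqref{vk} is not. The proofs remain valid if $K_k$ is replaced by any relatively open subset of it that contains $\{x\in K:p_j(x)\le0,\ j<k\}$. Suppose that (P) holds, $K$ is bounded and $f(x,y)=F(x)(y-x)$ with bounded linear operators $F(x)$. By (P) there is a finite set $\Delta_k\subset\Delta$ such that, for all $j<k$ and $c\in\Delta$, some $c'\in\Delta_k$ satisfies $\|F(y^j)^*(c-c')\|\,{\rm diam}(K)<\varepsilon_k$. Using $\Delta_k$ in place of $\Delta$ in the cuts of \eqref{Kk} gives such a subset, and it is a finite union of convex sets. Each iteration then consists of finitely many convex programs, although their number may grow quickly with $k$.
\end{remark}

\section{Necessity of the compactness condition}\label{s4}

Let ${\cal G}$ be the class of $C$-convex, Fr\'echet differentiable maps $G:E\to Y$ that are uniformly continuous on bounded sets. Let $S(G)$ be the set of weakly efficient points of $G$ on $E$. For $G\in{\cal G}$, the data $K=E$, $T\equiv E$ and $f(x,y)=G(y)-G(x)$ satisfy B1--B5, and $S(f,T)=WDS(f,T)=S(G)$.

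To show that no method works we must say what a method is. Some restriction is needed, since the axiom of choice would otherwise solve every solvable problem in one step.

\begin{definition}\label{method}
A {\it path} is a family $\{G_t\}_{t\in[0,1]}\subset{\cal G}$ such that, for each $t$, $\sup_{x\in E}\|G_{t'}(x)-G_t(x)\|\to0$ as $t'\to t$. A {\it method} is a sequence of maps $v^k:{\cal G}\times[0,1]\to E$ such that $(t,\omega)\mapsto v^k(G_t,\omega)$ is a Borel map for every path and every $k$. The seed $\omega$ is uniformly distributed. The method is {\it deterministic} if it does not depend on $\omega$.
\end{definition}

This definition does not limit the information about $G$ that is used, or the cost of a step. Exact proximal steps, projections and linesearches are allowed. A scheme that leaves choices to the user is covered as soon as these can be made by a Borel rule.

\begin{theorem}\label{main}
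Let $E$ be a separable reflexive Banach space, and let $C\subset Y$ be a closed, convex and pointed cone with nonempty interior. The following are equivalent.
\begin{itemize}
\item[a)] Condition {\rm (P)} holds. {\rm (}For a normal cone: every bounded linear operator $E\to Y$ is compact.{\rm )}
\item[b)] Whenever G1--G2 and B1--B5 hold and $WDS(f,T)\ne\emptyset$, every run of Algorithm EMWC converges strongly to a point of $S(f,T)$.
\item[c)] There is a method which, for every $G\in{\cal G}$ with $S(G)\ne\emptyset$, converges weakly to a point of $S(G)$ with positive probability.
\item[d)] There is a deterministic method whose iterates are bounded exactly for those $G\in{\cal G}$ with $S(G)\ne\emptyset$.
\item[e)] $S(G)$ is weakly sequentially closed for every $G\in{\cal G}$.
\end{itemize}
\end{theorem}

We prove the theorem at the end of the section. Until then we assume that {\it some bounded linear operator $A_0:E\to Y$ is not $C$-compact.}

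Write $E=E_0\times\re$, where $E_0$ is a closed hyperplane. Let $A$ be the restriction of $A_0$ to $E_0$, and put
$$
W=A^*(\Delta)\subset E_0^* .
$$
This set is bounded, closed and convex. It is not compact, because the closed noncompact set $A_0^*(\Delta)$ lies in the product of $W$ and a bounded interval.

Give $E_0$ a norm as in Theorem \ref{classical}(i), and give $E$ the equivalent norm $(\|x\|^2+s^2)^{1/2}$. If $E$ is a Hilbert space, we use an orthogonal decomposition and keep the norm. Let $\gamma(u)=\frac12\|u\|^2$ on $E_0^*$ and $J=\gamma':E_0^*\to E_0$. Then $\gamma$ satisfies G2, $J$ is continuous and injective, $\|Ju\|=\|u\|$, and
\begin{equation}\label{fenchel}
\tfrac12\|x\|^2-\langle x,u\rangle\ge-\gamma(u),\quad\text{with equality if and only if }x=Ju .
\end{equation}
For $Z\subset[0,1]\times W$ we write $Z_t=\{u:(t,u)\in Z\}$.

\begin{lemma}\label{baire}
Let $P\subset[0,1]$ be analytic, $d\in W$ and $r>0$. There is a closed set $Z\subset[0,1]\times\{u\in W:\|u-d\|\le r\}$ such that $Z_t\ne\emptyset$ if and only if $t\in P$.
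\end{lemma}

\begin{proof}
Since $W$ is not totally bounded, there are $d_n\in W$ and $\eta>0$ with $\|d_n-d_m\|\ge\eta$ for $n\ne m$. After a homothety with center $d$, and a change of $\eta$, we may assume that $\|d_n-d\|\le r$. Let $L={\rm diam}(W)$, and take $\kappa\in(0,1)$ with $(1-\kappa)\eta>\kappa L$. For $\nu\in\na^\na$ put
$$
\Phi(\nu)=(1-\kappa)\sum_{i\ge0}\kappa^id_{\nu(i)} .
$$
This point lies in $W$, within distance $r$ of $d$. If $\nu$ and $\nu'$ first differ at the index $i$, then
$$
\kappa^i\big((1-\kappa)\eta-\kappa L\big)\le\|\Phi(\nu)-\Phi(\nu')\|\le\kappa^iL .
$$
So $\Phi$ is a bi-Lipschitz embedding for a complete metric inducing the product topology of $\na^\na$, and it has closed range. Write $P$ as the projection of a closed set $F\subset[0,1]\times\na^\na$, and take $Z=\{(t,\Phi(\nu)):(t,\nu)\in F\}$.
\end{proof}

The next proposition shows that convexity does not restrict the closed set of those $u\in W$ for which the scalarized problem attains its infimum.

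\begin{proposition}\label{real}
For every closed set $Z\subset[0,1]\times W$ there is a path of the form
$$
G_t(x,s)=H_t(x,s)\,e-Ax ,
$$
with $H_t:E\to\re$ convex and Fr\'echet differentiable, such that
\begin{equation}\label{sandwich}
2J(Z_t)\times\{0\}\ \subset\ S(G_t)\ \subset\ 2J(Z_t)\times\re\qquad\text{for all }t\in[0,1].
\end{equation}
If $E$ is a Hilbert space, the gradient of $H_t$ is $1$-Lipschitz.
\end{proposition}

\begin{proof}
For $u\in E_0^*$ let
\begin{equation}\label{at}
a_t(u)=\min\Big\{1,\ \inf_{(t',u')\in Z}\big(|t-t'|+\delta_\gamma(u,u')\big)\Big\}.
\end{equation}
This function is $1$-Lipschitz in $t$. Since $\gamma$ satisfies G2 and $Z$ is closed, $a_t(u)=0$ if and only if $u\in Z_t$.

For $a\in[0,1]$ put $\psi(a,s)=a-s$ if $s\le0$, and $\psi(a,s)=a\exp(-s)$ if $s\ge0$. Then $\psi$ is nonnegative, convex in $s$, nondecreasing and $1$-Lipschitz in $a$, and positive when $a>0$. Define the convex function
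\begin{equation}\label{ht}
h_t(x,s)=\sup_{u\in E_0^*}\Big\{\langle x,u\rangle-\gamma(u)+\psi(a_t(u),s)\Big\}.
\end{equation}
It satisfies $|h_t-h_{t'}|\le|t-t'|$ and
\begin{equation}\label{squeeze}
\tfrac12\|x\|^2\le h_t(x,s)\le\tfrac12\|x\|^2+\psi(1,s).
\end{equation}

Fix $u\in W$, and consider the minimization of $h_t(x,s)-\langle x,u\rangle$ over $E$. By \eqref{fenchel} and \eqref{squeeze} the infimum is $-\gamma(u)$; it is approached with $x=Ju$ and $s\to\infty$. Suppose that it is attained at $(x,s)$. The same two formulas force $x=Ju$. The term with index $u$ in \eqref{ht} gives $\psi(a_t(u),s)\le0$, so $u\in Z_t$.

Conversely, let $u\in Z_t$. By \eqref{at} and \eqref{mid}, every $u'\in E_0^*$ satisfies
$$
\psi(a_t(u'),0)=a_t(u')\le\delta_\gamma(u',u)\le\gamma(u')-\gamma(u)-\langle Ju,u'-u\rangle .
$$
Substituting in \eqref{ht} gives $h_t(Ju,0)\le\langle Ju,u\rangle-\gamma(u)$, so the infimum is attained at $(Ju,0)$.

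It remains to smooth $h_t$. For $w\in E$ let
$$
H_t(w)=\min_{w'\in E}\Big\{h_t(w-w')+\tfrac12\|w'\|^2\Big\},
$$
the minimum being attained by reflexivity. Then $H_t$ is convex, $|H_t-H_{t'}|\le|t-t'|$ and $0\le H_t\le h_t$. In particular $H_t$ is bounded, and hence Lipschitz, on bounded sets. At each point it is touched from above by a translate of $\frac12\|\cdot\|^2$ plus a constant. Being convex and continuous, it is therefore Fr\'echet differentiable. In a Hilbert space it is the Moreau envelope of $h_t$, whose gradient is $1$-Lipschitz. Thus $\{G_t\}$ is a path.

Let $c\in\Delta$, $u=A^*c$ and $\hat u=(u,0)\in E^*$. Then
$$
\langle G_t(w),c\rangle=\min_{w'\in E}\Big\{\big[h_t(w-w')-\langle w-w',\hat u\rangle\big]+\big[\tfrac12\|w'\|^2-\langle w',\hat u\rangle\big]\Big\}.
$$
The second bracket has the unique minimizer $w'=(Ju,0)$. So the minimizers of $\langle G_t(\cdot),c\rangle$ are exactly the minimizers of $h_t-\hat u$, translated by $(Ju,0)$. As $c$ runs through $\Delta$, $u$ runs through $W$, and Proposition \ref{scal} gives \eqref{sandwich}.
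\end{proof}

\begin{proposition}\label{neg}
Suppose that {\rm (P)} fails. There are constants $R,\rho>0$ such that the following statements hold for every method.
\begin{itemize}
\item[i)] There is $G\in{\cal G}$ with $S(G)\ne\emptyset$ for which the probability of weak convergence to a point of $S(G)$ is zero.
\item[ii)] There is $G\in{\cal G}$, with a solution of norm at most $R$, for which $\limsup_kd(v^k,S(G))\ge\rho$ with probability at least $\frac12$.
\item[iii)] If the method is deterministic, then either its iterates are unbounded for some $G\in{\cal G}$ with $S(G)\neq\emptyset$, or they are bounded for some $G\in{\cal G}$ with $S(G)=\emptyset$.
\end{itemize}
In each case $G$ can be taken of the form given in Proposition \ref{real}.
\end{proposition}

\begin{proof}
i) Let $P\subset[0,1]$ be analytic and not Borel. Lemma \ref{baire} and Proposition \ref{real} give a path with $S(G_t)\ne\emptyset$ if and only if $t\in P$.

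A sequence in $E$ converges weakly if and only if it is bounded and converges on each functional of a fixed countable dense subset of $E^*$. So the set of $(t,\omega)$ for which $\{v^k(G_t,\omega)\}$ converges weakly is Borel. On this set the weak limit is a Borel map, since $E$ is separable. The set
$$
\{(t,w):w\in S(G_t)\}=\bigcap_{y\in E}\big\{(t,w):\sigma^-(G_t(w)-G_t(y))\le0\big\}
$$
is closed. Hence the pairs $(t,\omega)$ for which the iterates converge weakly to a solution form a Borel set, and the probability of this event is a Borel function of $t$. The set where this function is positive is a Borel subset of $P$, so it is not all of $P$.

ii) Take distinct $d_0,d_1\in W$. Since $J$ is injective and continuous, there are $\lambda\in E_0^*$ of norm one, $b\in\re$ and $\rho,r>0$ such that
$$
\langle2Ju,\lambda\rangle\le b-\rho\ \text{ if }\|u-d_0\|\le r,\qquad
\langle2Ju,\lambda\rangle\ge b+\rho\ \text{ if }\|u-d_1\|\le r .
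$$
We regard $\lambda$ as the functional $(\lambda,0)$ on $E$. Let $P_0,P_1$ be as in Theorem \ref{classical}(iv). Apply Lemma \ref{baire} to $[0,1]\setminus P_i$, $d_i$ and $r$ to obtain a closed set $Z^i$, for $i=0,1$. Let $\{G_t\}$ be the path associated with $Z=Z^0\cup Z^1$.

As $P_0\cap P_1=\emptyset$, every $Z_t$ is nonempty. So every $G_t$ has a solution of norm at most $R=2\sup_{u\in W}\|u\|$. By \eqref{sandwich},
$$
S(G_t)\subset\{\lambda\ge b+\rho\}\ \text{ for }t\in P_0,\qquad S(G_t)\subset\{\lambda\le b-\rho\}\ \text{ for }t\in P_1 .
$$
Let $\pi(t)$ be the probability that $\langle v^k(G_t,\omega),\lambda\rangle\le b$ for infinitely many $k$. The set $\{t:\pi(t)<\frac12\}$ is Borel, so it cannot both contain $P_0$ and be disjoint from $P_1$. Hence there is $t\in P_0$ with $\pi(t)\ge\frac12$, or $t\in P_1$ with $\pi(t)<\frac12$. In either case, with probability at least $\frac12$, infinitely many iterates are at distance at least $\rho$ from $S(G_t)$. Returning to the original norm of $E$ only changes $R$ and $\rho$.

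iii) For the path used in (i), the set of $t$ for which the iterates are bounded is Borel, so it differs from $P$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We first check that Algorithm EMWC gives a deterministic method on ${\cal G}$. Fix $g$ satisfying G1--G2. For $G\in{\cal G}$ we have $x^k=v^k$ and $p_j(x)=\max\{\sigma^-(G(x)-G(y^j)),0\}$. The algorithm never stops: $K_0=E$, and for $k\ge1$ and any $c\in\Delta$, a minimizer of $\langle G(\cdot),c\rangle$ on $\{y^0,\dots,y^{k-1}\}$ belongs to $K_k$.

Fix a dense sequence in $E$. The set $Q_k$ is open and the objective functions in \eqref{vk} and \eqref{zk} are continuous. So the tests defining $i_k$ and the two infima can be evaluated on this sequence, and we can take for $v^k$ and $z^k$ its first admissible terms. In \eqref{yk} we take the smallest maximizing $\ell$. There are then only countably many possible histories up to iteration $k$. Along a path, each of them occurs on a set of parameters $t$ obtained by countable unions, intersections and complements from inequalities between continuous functions of $t$. So the iterates are Borel in $t$.

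This proves that (b) implies (c). Theorem \ref{conv} shows that (a) implies (b), and Corollary \ref{mono} now shows that (a) implies (d). Also (a) implies (e), by Proposition \ref{wlsc} and the formula $S(G)=\bigcap_{y\in E}\{x:\sigma^-(G(x)-G(y))\le0\}$.

Assume that (a) fails. Then (c) and (d) fail by Proposition \ref{neg}. To see that (e) fails, take $d_n\in W$ with $\inf_{n\ne m}\|d_n-d_m\|>0$. The points $Jd_n$ are distinct and bounded. Passing to a subsequence, we may assume that $Jd_n\rightharpoonup x$ and $Jd_n\ne x$ for all $n$. Apply Proposition \ref{real} to the closed set $Z=[0,1]\times\{d_n:n\in\na\}$. The points $(2Jd_n,0)$ lie in $S(G_0)$, and their weak limit $(2x,0)$ does not.
\end{proof}

\section{Examples}\label{s5}

Condition (P) holds whenever $E$ or $Y$ is finite dimensional. We now look at pairs of infinite dimensional spaces. Every Banach space $Y$ carries normal cones with nonempty interior, for instance $\{y:\|y\|\le2\langle y,c\rangle\}$ with $c\in Y^*$ of norm one.

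\begin{example}
Let $E=\ell^p$ and $Y=\ell^q$, where $1<p<\infty$ and $1\le q<\infty$, and let $C$ be normal. If $q<p$, every bounded operator $\ell^p\to\ell^q$ is compact by Pitt's theorem \cite[Section 2.1]{AK}. If $q\ge p$, the inclusion is not compact. So the statements of Theorem \ref{main} hold if and only if $q<p$.

In particular, let $E=\ell^2$ and order $\re\times\ell^q$ by the cone $\{(s,y):\|y\|_q\le s\}$. For $q<2$, Algorithm EMWC converges strongly to a solution of every solvable problem in ${\cal G}$, although the set of weights is not norm compact. For $q=2$, which is the Lorentz cone, no method in the sense of Definition \ref{method} does so.

For $E=L^p[0,1]$ and $Y=L^q[0,1]$, with $p,q$ as above and a normal cone, (P) always fails. Indeed, the Rademacher functions span a complemented copy of $\ell^2$ in $E$ and a copy of $\ell^2$ in $Y$.
\end{example}

\begin{example}
Problems with infinitely many criteria are usually modelled by $Y=\ell^\infty$, $L^\infty[0,1]$ or ${\cal C}[0,1]$, with the pointwise order. These cones are normal and these spaces contain $c_0$. By the first paragraph of the proof of Proposition \ref{subgrad}, (P) holds only if $E$ is finite dimensional.

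Smooth dependence on the index of the criterion changes the answer. Let $Y={\cal C}^1[0,1]$ with the pointwise order, and $e\equiv1$. This cone is not normal, and $\Delta$ consists of the probability measures on $[0,1]$. The embedding of $Y$ in ${\cal C}[0,1]$ is compact, so $\Delta$ is norm compact in $Y^*$, and (P) holds for every $E$.
\end{example}

The problems of Section \ref{s4} have an unbounded feasible set. In convex vector optimization this is essential, because on a bounded set every weight gives a solvable scalar problem. Our last example shows that, without monotonicity, the obstruction also appears on bounded sets.

\begin{example}
Let $E$ be a Hilbert space and suppose that $A_0:E\to Y$ is not $C$-compact. Write $E=E_0\times E_1$ with orthogonal infinite dimensional factors. At least one of the two restrictions of $A_0$ is not $C$-compact, say the restriction $A$ to $E_0$. Let $W=A^*(\Delta)\subset E_0$. Lemma \ref{baire} and formula \eqref{at} do not use the codimension of $E_0$. So we may choose a closed set $Z\subset[0,1]\times W$ whose projection on $[0,1]$ is not Borel, and define $a_t$ by \eqref{at}. Here $\delta_\gamma(u,u')=\frac14\|u-u'\|^2$.

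Let $X_0\subset E_0$ be a closed ball containing $W$, let $X_1$ be the closed unit ball of $E_1=\ell^2$, and put $K=X_0\times X_1$ and $T\equiv K$. The Kakutani-type map $N(w)=(1-\|w\|,w_1,w_2,\dots)$ is Lipschitz, sends $X_1$ into itself and has no fixed point. Extend it to $E_1$ by first projecting onto $X_1$, and define
\begin{align*}
f_t\big((x,w),(x',w')\big)={}&\Big[\tfrac12\|x'\|^2-\tfrac12\|x\|^2\Big]e-A(x'-x)\\
&+\tfrac14a_t(x)\Big[\|w'-N(w)\|^2-\|w-N(w)\|^2\Big]e .
\end{align*}
Assumptions B1--B5 hold. By Proposition \ref{scal}, $(x,w)\in K$ is a solution if and only if it minimizes $\langle f_t((x,w),\cdot),c\rangle$ on $K$ for some $c\in\Delta$. Since $N(w)\ne w$, this means that $x=A^*c$ and $a_t(x)=0$. Hence $S(f_t,T)=Z_t\times X_1$.

Every solution is a weak dual solution. Indeed, if $u=A^*c\in Z_t$, $w^*\in X_1$ and $(x,w)\in K$, then
$$
\big\langle f_t\big((x,w),(u,w^*)\big),c\big\rangle\le-\tfrac12\|x-u\|^2+a_t(x)\le-\tfrac14\|x-u\|^2\le0 .
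$$
Now take any iterates that are Borel functions of $(t,\omega)$. The proof of Proposition \ref{neg}(i) gives a parameter $t$ with $WDS(f_t,T)\ne\emptyset$ for which the probability of weak convergence to a solution is zero.
\end{example}

\begin{thebibliography}{99}

\bibitem{AK} F. Albiac, N. J. Kalton, {\it Topics in Banach Space Theory}, Springer, New York, 2006.

\bibitem{BIS} H. Bonnel, A. N. Iusem, B. F. Svaiter, Proximal methods in vector optimization, {\it SIAM J. Optim.} 15 (2005), 953--970.

\bibitem{Bor} J. M. Borwein, Continuity and differentiability properties of convex operators, {\it Proc. London Math. Soc.} 44 (1982), 420--444.

\bibitem{BBP} V. Brattka, M. de Brecht, A. Pauly, Closed choice and a uniform low basis theorem, {\it Ann. Pure Appl. Logic} 163 (2012), 986--1008.

\bibitem{DH} A. Daniilidis, N. Hadjisavvas, Existence theorems for vector variational inequalities, {\it Bull. Austral. Math. Soc.} 54 (1996), 473--481.

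\bibitem{DGZ} R. Deville, G. Godefroy, V. Zizler, {\it Smoothness and Renormings in Banach Spaces}, Longman, Harlow, 1993.

\bibitem{IM} A. N. Iusem, V. Mohebbi, Extragradient methods for vector equilibrium problems in Banach spaces, {\it Numer. Funct. Anal. Optim.} 40 (2019), 993--1022.

\bibitem{Kec} A. S. Kechris, {\it Classical Descriptive Set Theory}, Springer, New York, 1995.

\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, {\it Ekonomika i Matematicheskie Metody} 12 (1976), 747--756.

\bibitem{Moh} V. Mohebbi, Convergence analysis of the extragradient method for vector quasi-equilibrium problems, arXiv preprint, May 2021.

\bibitem{Ph} R. R. Phelps, {\it Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Springer, Berlin, 1993.

\bibitem{VSNV} N. T. T. Van, J. J. Strodiot, V. H. Nguyen, P. T. Vuong, An extragradient-type method for solving nonmonotone quasi-equilibrium problems, {\it Optimization} 67 (2018), 651--664.

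\bibitem{YH} M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, {\it Comput. Optim. Appl.} 60 (2015), 141--150.

\bibitem{Zowe} J. Zowe, Subdifferentiability of convex functions with values in an ordered vector space, {\it Math. Scand.} 34 (1974), 69--83.

\end{thebibliography}

\end{document}
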